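\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Short Derivation of the Whittle Index for Regular Packet Delivery over Bernoulli Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors that share a wireless access point need their packets delivered both often and at regular intervals. Singh, Guo and Kumar model this as a restless bandit. A client earns a bonus for each delivery, pays a penalty linear in the time since its last delivery, and has transmissions that succeed independently with probability $p\in(0,1]$. Their main result is that the problem is indexable, with explicit Whittle indices for discounted and average reward.

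We give a short, self-contained proof. If the additive constant of the value function is chosen suitably, the subsidy cancels from the comparison between the two actions. Translates of one increasing function then solve the optimality equation for all subsidies, and the values of that function at the integers give the indices. The same construction serves both criteria. For average reward with $p=1$, the passive set is defined using recurrent states.

The index formulas printed in the original paper contain errors, and we prove them in corrected form.
\end{abstract}

\section{Introduction}
High throughput does not prevent a client from going unserved for long stretches. Singh, Guo and Kumar~\cite{sgk} therefore give a client whose last delivery was $s$ slots ago the reward $R(\theta\ind\{s=0\}-s)$, and they schedule clients by their Whittle indices~\cite{whittle88}. Their Theorems 1--3 establish threshold optimality and indexability, the discounted index, and the average-reward index.

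We prove these three results, with the corrections explained in Section~\ref{sec:compare}. For success probability $p\in(0,1]$ and discount factor $\beta\in(0,1)$, the index of state $n$ is
\begin{align*}
p\beta R\Big[\theta+\sum_{j=0}^{n}\beta^{j}\Big(n-j+\frac{1}{1-\beta+p\beta}\Big)\Big].
\end{align*}
Setting $\beta=1$ gives the average-reward index, with the convention of Section~\ref{sec:whittle} if $p=1$.

Our contribution is the proof, which rests on two observations. First, the value function $V$ matters only up to an additive constant. We choose the constant so that $p\beta V(0)$ equals the subsidy, and the better action in state $s$ is then decided by the sign of $V(s+1)$. Second, the penalty is linear, so changing the subsidy only translates this normalized function along the state axis. As the subsidy grows, the point at which it changes sign moves to the right. This is indexability.

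The argument needs no formula for the reward of a general threshold policy, no comparison of thresholds, no coupling, no vanishing-discount limit and no general indexability theorem.

\section{Related Works}
The proof in~\cite{sgk} computes the rewards of threshold policies over cycles and compares neighboring thresholds by coupling. It then checks the optimality inequalities and lets $\beta\to1$.

The same dynamics appear in work on the age of information, where the age is $s+1$. For average cost, Kadota et al.~\cite{kadota} obtain the index for linear penalties, and Tripathi and Modiano~\cite{tm} for nondecreasing ones. Both first determine an optimal threshold by dynamic programming, and then study its dependence on the service charge. Hsu~\cite{hsu}, for random arrivals, and Maatouk et al.~\cite{maatouk}, for truncated ages, prove threshold optimality and then compute the stationary distribution and cost of each threshold policy.

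The closest result is due to Ni\~no-Mora~\cite{nm}, who treats both criteria with nondecreasing penalties and random arrivals. He evaluates the work and cost of every threshold policy, together with their marginal versions. He then checks two conditions and applies a general theorem based on partial conservation laws. Thus the indices themselves are known, in models more general than ours. For the present model, Lemmas~\ref{l1} and~\ref{l2} below replace these policy evaluations and structural arguments.

Verifying a solution of the optimality equation by a telescoping sum is standard~\cite{puterman}. Treating a reset as a fixed terminal payment is in the spirit of the retirement and restart formulations of the Gittins index~\cite{whittle80,kv}. The link between our real threshold $x$ and the optimal reward has a counterpart in Sun and Cyr~\cite{suncyr}. We have not seen the normalization and translation used here in earlier proofs.

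\section{System Model}
Time is slotted, and in every slot an access point serves $K$ of $N$ clients. Every client always has a packet waiting. A transmission for client $i$ succeeds with probability $p_i\in(0,1]$, independently of everything else. Client $i$ has a weight $R_i>0$ and a real parameter $\theta_i$, which sets the value of throughput relative to regularity.

\section{Markov Decision Process Formulation}
The network reward is the sum of the clients' rewards. Indices are defined one client at a time, so we drop the subscript $i$ and write $q=1-p$.

The client has a state $s(t)\in\{0,1,\ldots\}$, and its action is $u(t)=1$ (active) or $u(t)=0$ (passive). After an active slot, $s(t+1)=0$ with probability $p$. In all other cases $s(t+1)=s(t)+1$. The reward in state $s$ is
\begin{align*}
r(s)=R\left(\theta\ind\{s=0\}-s\right).
\end{align*}
Policies may be randomized and history dependent. A \emph{stationary} policy is a map from states to actions.

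\section{Whittle Index}\label{sec:whittle}
Let each passive slot earn an additional subsidy $w\in\mathbb{R}$. For $\beta\in(0,1]$ and a fixed initial state, put
\begin{align*}
J_T=\E\sum_{t=0}^{T-1}\beta^{t}\big[r(s(t))+w(1-u(t))\big].
\end{align*}
For $\beta<1$ the objective is the discounted reward $\lim_T J_T$. For $\beta=1$ it is the average reward $\liminf_T J_T/T$. A policy is \emph{optimal} if it maximizes the objective among all policies, from every initial state.

Let $\Pi(w)$ be the set of states in which some optimal stationary policy is passive. The client is \emph{indexable} if $\Pi(w)$ is nondecreasing in $w$, and the \emph{Whittle index} of state $n$ is then $\inf\{w:n\in\Pi(w)\}$. The scheduling problem is indexable if every client is.

In the single case $\beta=p=1$, we count a state in $\Pi(w)$ only if it is also recurrent under the policy in question. Some such convention is necessary there. For example, a policy that is passive only in state $5$ visits that state at most once, so it has the same average reward as the always-active policy for every $w$.

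\section{Every Client is Indexable}
Fix $\beta\in(0,1]$ and let $b=1/(1-\beta q)$, so that $b=1+\beta qb$. Define $H:\mathbb{R}\to\mathbb{R}$ by
\begin{align}
H(y)&=by &&\text{for } y\le1,\notag\\
H(y+1)&=b+y+\beta H(y) &&\text{for } y>0.\label{rec}
\end{align}
Our candidate for the index is
\begin{align}\label{W}
W(n)=p\beta R\,\big(\theta+H(n+1)\big).
\end{align}

\begin{lemma}\label{l1}
The function $H$ is an increasing bijection of $\mathbb{R}$ with $H(0)=0$. For every real $y$,
\begin{align}\label{key}
H(y+1)=b+y+\beta\max\{H(y),\,qH(y)\}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Equation~\eqref{rec} also holds at $y=0$. It therefore carries continuity and strict increase from $[k,k+1]$ to $[k+1,k+2]$ for $k=0,1,\ldots$, and $H$ has both properties on $\mathbb{R}$. In particular $H(y)$ has the sign of $y$. Since $H(y+1)\ge y$ for $y\ge0$ and $H(y)=by$ for $y\le0$, it is onto.

For $y>0$ the maximum in~\eqref{key} is $H(y)$, and~\eqref{key} is~\eqref{rec}. For $y\le0$ the maximum is $qby$, and the right side is $b+(1+\beta qb)y=b(y+1)=H(y+1)$.
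\end{IEEEproof}

Given a subsidy $w$, let $x$ be the unique real number with
\begin{align}\label{x}
w=p\beta R\,\big(\theta+H(x)\big),
\end{align}
and set
\begin{align*}
V(s)&=R\big(\theta\ind\{s=0\}+H(x-s)\big),\\
g&=w-R(b+x-1).
\end{align*}
The corresponding values of the two actions are
\begin{align*}
Q(s,0)&=r(s)+w+\beta V(s+1),\\
Q(s,1)&=r(s)+p\beta V(0)+q\beta V(s+1).
\end{align*}

\begin{lemma}\label{l2}
For every state $s$,
\begin{enumerate}
\item $\max\{Q(s,0),Q(s,1)\}=g+V(s)$;
\item $Q(s,0)-Q(s,1)$ has the same sign (positive, zero or negative) as $w-W(s)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Equation~\eqref{x} says that $p\beta V(0)=w$. Hence, with $y=x-s-1$,
\begin{align*}
Q(s,0)&=r(s)+w+\beta R\,H(y),\\
Q(s,1)&=r(s)+w+\beta R\,qH(y).
\end{align*}
By~\eqref{key}, the larger of these equals
\begin{align*}
r(s)+w+R\big(H(x-s)-b-y\big)=g+V(s).
\end{align*}
Their difference $p\beta RH(y)$ has the sign of $x-(s+1)$. So does $w-W(s)=p\beta R\,(H(x)-H(s+1))$.
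\end{IEEEproof}

What remains is the usual verification step. We write it out because the rewards are unbounded. Let the \emph{index rule} be: in state $s$, stay passive if $w>W(s)$, transmit if $w<W(s)$, and do either if $w=W(s)$. By Lemma~\ref{l2}, the loss
\begin{align*}
\ell(s,u)=g+V(s)-Q(s,u)
\end{align*}
is nonnegative, and it vanishes exactly when $u$ obeys the rule. Write $\ell_t=\ell(s(t),u(t))$. Under any policy, the expected reward in slot $t$, subsidy included, is $\E[g+V(s(t))-\beta V(s(t+1))-\ell_t]$. Multiplying by $\beta^t$ and summing,
\begin{align}\label{tel}
J_T=V(s(0))+\sum_{t=0}^{T-1}\beta^{t}(g-\E\ell_t)-\beta^{T}\E V(s(T)).
\end{align}
All the expectations are finite, since $s(t)\le s(0)+t$. Moreover $V(s)$ is affine for large $s$, so $|V(s)|\le C(1+s)$ for some constant $C$.

\begin{theorem}\label{t1}
Let $\beta<1$. A stationary policy is optimal if and only if it obeys the index rule in every state. Hence the client is indexable, with Whittle index $W(n)$. The indices increase strictly to infinity. For $w\in[W(n),W(n+1))$ it is optimal to be passive in states $0,\ldots,n$ and active in all others, and for $w<W(0)$ it is optimal to be always active.
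\end{theorem}
\begin{IEEEproof}
The last term of~\eqref{tel} is $O(T\beta^T)$. The discounted reward of any policy is therefore
\begin{align*}
V(s(0))+\frac{g}{1-\beta}-\sum_{t=0}^{\infty}\beta^t\,\E\ell_t .
\end{align*}
This is largest exactly when all the losses vanish almost surely. Since any state can be the initial one, the first claim follows, and $\Pi(w)=\{n:W(n)\le w\}$. The remaining claims follow from~\eqref{W} and Lemma~\ref{l1}.
\end{IEEEproof}

The closed form is obtained by unrolling the definition of $H$.

\begin{theorem}\label{t2}
For $\beta\in(0,1]$ and $n\ge0$,
\begin{align}\label{closed}
W(n)=p\beta R\Big[\theta+\sum_{j=0}^{n}\beta^{j}(b+n-j)\Big].
\end{align}
\end{theorem}
\begin{IEEEproof}
Start from $H(1)=b$, apply~\eqref{rec} at $y=1,\ldots,n$, and substitute in~\eqref{W}.
\end{IEEEproof}

The last proof uses two textbook facts about countable Markov chains~\cite[Ch.~XV]{feller}. If the initial state is not positive recurrent, the probability of being there at time $t$ tends to zero. If it is positive recurrent, then every state reachable from it is recurrent and has a positive long-run frequency.

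\begin{theorem}\label{t3}
Let $\beta=1$. The optimal average reward is $g$, and every policy that obeys the index rule attains it. The client is indexable (with the convention of Section~\ref{sec:whittle} if $p=1$), and its Whittle index is
\begin{align}\label{avg}
W^{\mathrm{Avg}}(n)=R(n+1)\Big(1+\frac{pn}{2}\Big)+Rp\theta .
\end{align}
This is the limit of the discounted index as $\beta\uparrow1$.
\end{theorem}
\begin{IEEEproof}
The right side of~\eqref{closed} is continuous in $\beta\in(0,1]$. At $\beta=1$ we have $b=1/p$, and it equals~\eqref{avg}.

A policy that obeys the rule is active in all states $s\ge m$, for some $m\ge s(0)$. The event $s(T)\ge m+k$ then requires failed transmissions in each of the last $k$ slots, so it has probability at most $q^k$. Thus $\E s(T)$ is bounded, and~\eqref{tel} gives $J_T/T\to g$.

Now take any policy. If $\E s(t)\to\infty$, its average reward is $-\infty$. Otherwise $\E s(T)$, and hence $\E V(s(T))$, is bounded along a subsequence, and we apply~\eqref{tel} along that subsequence. In both cases
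\begin{align}\label{ub}
\liminf_{T}\frac{J_T}{T}\le g-\liminf_{T}\frac1T\sum_{t=0}^{T-1}\E\ell_t\le g .
\end{align}
This proves the first claim.

It remains to show that $\Pi(w)=\{n:W(n)\le w\}$. Run an optimal stationary policy from state $0$. That state is positive recurrent, since otherwise
\begin{align*}
\Prob(s(t)=n)\le\Prob(s(t-n)=0)\to0
\end{align*}
for every $n$, which forces $\E s(t)\to\infty$. So every state reachable from $0$ has positive frequency, and by~\eqref{ub} the policy obeys the rule there. If $p<1$, all states are reachable from $0$. If $p=1$, all recurrent states are, because any return to a state passes through $0$. In either case $n\in\Pi(w)$ implies $W(n)\le w$.

Conversely, let $W(n)\le w$. The policy that is passive exactly on $\{s:W(s)\le w\}$ obeys the rule and so is optimal. It is passive in $0,\ldots,n$, so $n$ is reachable from $0$ and hence recurrent. Thus $n\in\Pi(w)$.
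\end{IEEEproof}

\section{Comparison with the Printed Statements}\label{sec:compare}
Theorems~\ref{t1}--\ref{t3} correspond to the theorems with the same numbers in the arXiv version of~\cite{sgk}. There are three discrepancies. Nothing in this section is used in the proofs above.

\emph{The threshold.} Theorem 1 of~\cite{sgk} places the threshold at $n$ when $w\in[W(n),W(n+1))$. The inequalities checked in its proof describe the policy that is passive in $0,\ldots,n$, as in our Theorem~\ref{t1}. The first active state is therefore $n+1$.

\emph{The discounted index.} Theorem 2 of~\cite{sgk} gives the index as $p\beta(f_1-f_2-f_3+f_4)/f_5$. With $S=\sum_{j<n}\beta^j$, the quantities defined there satisfy
\begin{align*}
f_1/f_5&=S(n+b-1), & f_2/f_5&=\textstyle\sum_{j<n}j\beta^j,\\
f_3/f_5&=S+\beta^n b, & f_4/f_5&=\theta .
\end{align*}
In this notation,~\eqref{closed} reads
\begin{align*}
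W(n)=p\beta R\,(f_1-f_2+f_3+f_4)/f_5 .
\end{align*}
So the factor $R$ must be restored and the sign of $f_3$ reversed. For $\theta=0$ the printed sign gives $W(0)<0$, whereas Lemma 1 of~\cite{sgk} implies $W(0)>0$.

\emph{The average-reward index.} Theorem 3 of~\cite{sgk} gives
\begin{align*}
nRp\Big(\frac n2+\frac{1-p}{1+p}+\frac12\Big)+Rp\theta .
\end{align*}
For $R=1$, $\theta=0$ and $n=0$ this is $0$, while~\eqref{avg} gives $1$. The case $p=1$ can be checked by hand. Always transmitting has average reward $0$, and each passive slot earns $w$ but causes a penalty of at least $1$ in the next slot. A stationary policy that is passive in state $0$ is therefore suboptimal for every $w<1$. Formula~\eqref{avg} agrees with~\cite[Theorem 8]{tm} at age $n+1$.

\section{Concluding Remarks}
For the client model of~\cite{sgk}, the single identity~\eqref{key} solves the optimality equation for every subsidy and under both criteria. Threshold optimality, indexability and the indices all follow from it and the monotonicity of $H$. The translation step uses the linearity of the penalty, so we have not reproved the results of~\cite{tm,nm} for general penalties. We have also not addressed the performance of the index policy in the $N$-client network.

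\end{document}
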